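# Space and Time Lower Bounds for No-Regret Learning in Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of rounds needed to minimize Φ-regret in convex games has been studied closely. The resources needed in each round are less well understood. The algorithm of Gordon, Greenwald, Marks and Zinkevich competes with transformations built from $p$ features of a $d$-dimensional action. It stores a $d\times p$ matrix and solves a fixed-point problem, and we prove a lower bound for each of these two steps.

First, the matrix cannot in general be compressed. On the Euclidean ball, for $d\,\mathrm{polylog}(d)\le p\le\mathrm{poly}(d)$, there is a continuous feature map for which a polynomial regret rate requires $\tilde\Omega(dp)$ bits. This holds even if the learner is randomized and the losses are fixed in advance. Polynomial transformations of any fixed degree $q\ge2$ require $\tilde\Theta(d^{q+1})$ bits.

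Second, the finite-element version of the algorithm is intractable on some polytopes with few corners, however the mesh is chosen. For every fixed rational polytope other than a simplex, its fixed-point problem on joins of copies of that polytope is PPAD-hard under every efficiently constructed mesh. The hardness extends to all deterministic learners with a polynomial rate.

## 1 Introduction

We would like to know what it costs an agent to learn in a repeated convex game. In each round the agent picks an action from a convex set $A\subset\mathbb R^d$ and then observes a linear loss. It aims to do nearly as well as if it had passed all of its actions through the best transformation in a set $\Phi$. Larger sets $\Phi$ lead to stronger kinds of equilibrium.

Gordon, Greenwald, Marks and Zinkevich [1] gave a general algorithm for transformations of the form $a\mapsto CB(a)$. Here $B$ is a fixed continuous map into $\mathbb R^p$, and $C$ is a $d\times p$ matrix. Their algorithm learns $C$ with an external-regret method such as gradient descent [2], and plays a fixed point of the current transformation. Their main application takes $B$ to be the barycentric coordinates of a triangulated polytope with $n$ corners. For this *finite-element* algorithm they report time $O(nd^3)$ per round, compared with $O(n^3)$ for treating the corners as experts [3].

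Later work has shown that the number of rounds cannot be improved very much. Swap regret has no polynomial dimension-free rate [4, 5, 6]. Polynomial dependence on the dimension of $\Phi$ is necessary [7]. For linear transformations, the regret achievable through [1] is essentially optimal in the worst case [8]. These results leave room for a learner that takes polynomially more rounds but stores only a few vectors, or a small sketch of $C$. Savings of this kind are possible for external regret in experts problems [9].

We show that, for a typical choice of polynomial features on the ball, they are impossible (Sec. 3). With $O(dp\log T)$ bits, the algorithm of [1] has regret $O(\sqrt{pT})$ after $T$ rounds. With $dp/\mathrm{polylog}(T)$ bits, every learner has expected regret at least $T/\mathrm{polylog}(T)$. The lower bound assumes that $d$ and $p/d$ exceed a power of $\log T$, and that $p\le\mathrm{poly}(d)$. The main difficulty is that we allow randomization. A randomized learner can achieve sublinear regret against *all* transformations with $O(d\log T)$ bits, so the losses must defeat it on every time scale at once.

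We then turn to running time (Sec. 4). The estimate $O(nd^3)$ counts $n$ linear pieces in a finite-element map. We give polytopes with $n=O(d)$ corners on which every mesh has exponentially many pieces and a PPAD-hard fixed-point problem. Unless PPAD = FP, the comparison in [1] is reversed on these polytopes: the corners-as-experts method runs in polynomial time, and the finite-element method does not.

## 2 Online convex programming with bounded memory

In round $t=1,\dots,T$, the learner plays $a_t\in A$, observes $l_t$ with $|l_t|\le1$, and pays $l_t\cdot a_t$. Unmarked vector norms are Euclidean. The learner's **Φ-regret** is

$$\rho_T^\Phi=\sup_{\phi\in\Phi}\sum_{t=1}^T l_t\cdot\big(a_t-\phi(a_t)\big).$$

Given a continuous **feature map** $B:A\to\mathbb R^p$, write $\Phi_B$ for the set of all maps $a\mapsto CB(a)$ that send $A$ into itself. A family of learners has a **polynomial rate** if, for some fixed $\alpha>0$, its expected regret is at most $\mathrm{poly}(d)\,T^{1-\alpha}$ on every fixed loss sequence.

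A **learner with $S$ bits** has a state $M_t$ that takes at most $2^S$ values. It knows $B$, $T$ and $t$, and it may reread a private random string $\omega$ for free. Its action is any measurable function of $(t,M_t,\omega)$. Its next state is any measurable function of $(t,M_t,l_t,\omega)$. Computation within a round is unrestricted.

Two known algorithms provide the benchmarks. Appendix A counts the memory that they use.

**Proposition 1** *Let $A$ be the unit ball, and let $B:A\to\mathbb R^p$ be continuous.*

*(a) The algorithm of [1] achieves $\Phi_B$-regret $O(\sqrt{pT})$ with $O(dp\log T)$ bits.*

*(b) A randomized form of the algorithm of [4, 5] achieves expected regret $O(T\log\log T/\log T)$ against all transformations, on every fixed loss sequence, with $O(d\log T)$ bits.*

## 3 Space

In this section $A$ is the unit ball and $q\ge2$ is a fixed integer. Hidden constants depend only on $q$. For $T\ge2$, put $h=\lfloor\log_2T\rfloor$ and $\Lambda=h^{q+1}$. For a large constant $\kappa=\kappa(q)$, assume that

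$$d\ge\kappa h^{4q+4},\qquad \kappa\,d\,h^{2q+2}\le p\le d^q,\qquad S\le \frac{dp}{\kappa h^{4q+5}}.\tag{1}$$

Our feature map is

$$B(a)=\big(1,\ a,\ \Pi a^{\otimes q}\big),\tag{2}$$

where $\Pi$ has $p'=p-d-1$ rows and independent $\mathcal N(0,1/p')$ entries. The matrix $\Pi$ is drawn once and is known to the learner.

The argument follows a path down a binary tree of time intervals. Low external regret forces the learner to align its action with the root. It cannot align its action with the current leaf, which it has not yet seen. We build one transformation whose gain telescopes to the difference between these two alignments, up to errors that a learner with small memory cannot exploit.

### 3.1 The losses

Let $N=\lfloor cp/(h\Lambda^2)\rfloor$. The constant $c=c(q)$ is small, and is chosen before $\kappa$. Identify the first $2^h$ rounds, in order, with the leaves of a complete binary tree. All later losses are zero. Nodes are binary strings, and $I_v$ denotes the set of rounds below node $v$.

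A **kit** consists of six independent uniformly random unit vectors

$$x^0,\ x^1,\ y^0,\ y^1,\ z^0,\ z^1\in\mathbb R^d.$$

The **type** of an internal node is its depth together with its last bit; the root has its own type. For each type, draw $N$ independent kits. Together they form the **catalog**, which contains $n_0\le2hN$ kits.

Each internal node $v$ independently draws a uniform index $i_v\in\mathbb Z_N$ and takes the kit of its type with that index. Node $v$ **owns** the vectors $x^0,x^1$ of this kit, and its child $vb$ owns $y^b,z^b$. So the root and the leaves own two vectors each, and every other node owns four.

Set $\beta=2^{-q}/(400q^2)$, $w_0=1/4$, and $w_k=\beta/(4h)$ for $1\le k\le h$. If $v_0,\dots,v_h$ is the path to round $t$, let $l_t=-u_t$, where

$$u_t=\sum_{k=0}^h w_k\sum_{g\text{ owned by }v_k}g.\tag{3}$$

The coefficients add up to at most $1/2+\beta$, so $|l_t|\le1$. The whole sequence is drawn before play begins.

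The vectors owned by a node appear in its rounds only through their sum. A learner that remembered the catalog could separate them. A learner with small memory cannot, even if it has met the same kits many times before. Appendix B proves this in the following form.

**Lemma 2** *Let $\eta=\sqrt{(1+S/N)/d}$. Let $v$ be a child of $r$, let $t\in I_r$, and let $g,g'$ be two of the vectors owned by $v$. Every learner with $S$ bits satisfies:*

*(a) $\mathbb E\,|(g-g')\cdot a_t|=O(\eta)$.*

*(b) $\mathbb E\,|g\cdot a_t|=O(\eta)$, if no round of $I_v$ precedes $t$.*

### 3.2 The transformation

For vectors $g,g'$, write $(g\wedge g')a=(g\cdot a)g'-(g'\cdot a)g$. This vector is orthogonal to $a$. Also put

$$\psi(s,s')=\sum_{j=0}^{q-1}s^j(s')^{q-1-j},\qquad\text{so that}\qquad (s-s')\,\psi(s,s')=s^q-(s')^q.$$

Consider a kit $i$ whose type has depth $k$. Define the rescaled coordinates

$$\hat x^b=\frac{x^b\cdot a}{w_k},\qquad \hat y^b=\frac{y^b\cdot a}{w_{k+1}},\qquad \hat z^b=\frac{z^b\cdot a}{w_{k+1}},$$

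and the vector field

$$F_i(a)=\sum_{b\in\{0,1\}}\frac{\psi(\hat x^b,\hat y^b)}{w_kw_{k+1}}\,(x^b\wedge y^b)a\;+\;\frac{\psi(\hat x^0,\hat z^0)}{w_{k+1}^2}\,(z^0\wedge z^1)a.\tag{4}$$

Let $F=\sum_iF_i$, summed over the whole catalog. This field is homogeneous of degree $q$, and $a\cdot F(a)=0$.

Write $F(a)=Ha^{\otimes q}$, where the rows of $H$ are symmetric tensors. Our features may not express $F$ itself, but they do express its sketch $\tilde F(a)=H\Pi^{\mathrm T}\Pi a^{\otimes q}$. Put

$$K=\sup_{a\in A}|F(a)|,\qquad D=\sup_{a\in A}|\tilde F(a)-F(a)|,\qquad \tau=\sqrt{n_0/d^q}+d^{-1/4}.$$

Appendix C shows that the kits hardly interfere with one another, and that the sketch is accurate.

**Lemma 3** *The following bounds hold.*

*(a) $\mathbb EK^2=O(\Lambda^2)$.*

*(b) If $g$ is one of the six vectors of kit $j$, then $\mathbb E\sup_{a\in A}\big|g\cdot\sum_{i\ne j}F_i(a)\big|=O(\Lambda\tau)$.*

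*(c) $\mathbb ED=O\big(\Lambda\sqrt{(d+n_0)/p}\big)$, where the expectation includes $\Pi$.*

By (1), taking $c$ small and then $\kappa$ large makes each of $\Lambda\eta$, $\Lambda\tau$ and $\Lambda\sqrt{(d+n_0)/p}$ smaller than any prescribed constant. In particular, we may assume $\mathbb ED\le1/100$. Markov's inequality then gives $\mathbb E[D\mid\Pi]\le1$ with probability at least $0.99$. Fix such a $\Pi$ from now on.

For $\theta>0$, define

$$\phi(a)=\frac{a+\theta\tilde F(a)}{Z},\qquad Z=\sqrt{1+\theta^2K^2}+\theta D.$$

Since $F(a)\perp a$, the numerator has norm at most $Z$. Hence $\phi\in\Phi_B$. Dividing by $Z$ moves the numerator by at most $Z-1\le\theta^2K^2/2+\theta D$. So, for every $a\in A$,

$$u_t\cdot(\phi(a)-a)\ \ge\ \theta\,u_t\cdot F(a)-2\theta D-\theta^2K^2/2.\tag{5}$$

### 3.3 The regret

Fix a round $t\le2^h$, with path $v_0,\dots,v_h$, and let $b_k$ be the last bit of $v_k$. All rescaled coordinates below are evaluated at $a_t$.

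Expand $u_t\cdot F(a_t)$ using (3) and (4), and discard every term containing an inner product of two distinct catalog vectors. Lemma 3(b) bounds the discarded terms that involve two kits. Those within one kit contribute $O(\Lambda/\sqrt d)$ in expectation. Both bounds are uniform in the action, and the coefficients in (3) add up to at most 1. So the expected error is $O(\Lambda\tau)$.

What remains is a sum over the kits of $v_0,\dots,v_{h-1}$. With $b=b_{k+1}$, the kit of $v_k$ contributes $w_k(x^0+x^1)+w_{k+1}(y^b+z^b)$ to $u_t$. Its remaining term is therefore

$$(\hat x^b)^q-(\hat y^b)^q+R_k,\tag{6}$$

where

$$R_k=\begin{cases}-\psi(\hat x^1,\hat y^1)\,\hat y^1-\psi(\hat x^0,\hat z^0)\,\hat z^1&\text{if }b=0,\\[2pt] \ \ \ \psi(\hat x^0,\hat z^0)\,\hat z^0-\psi(\hat x^0,\hat y^0)\,\hat y^0&\text{if }b=1.\end{cases}$$

Every rescaled coordinate is $O(h)$ in absolute value. Lemma 2 now shows that each of the following has expected absolute value $O(h^q\eta)$.

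- **The remainder $R_k$ when $b=0$.** The vectors $y^1,z^1$ belong to the right child, which has not yet appeared. Part (b) applies.
- **The remainder $R_k$ when $b=1$.** The vectors $y^0,z^0$ both belong to the left child. Part (a) applies.
- **The difference between $(\hat y^{b_k})^q$ in the kit of $v_{k-1}$ and $(\hat x^{b_{k+1}})^q$ in the kit of $v_k$.** Both vectors belong to $v_k$, and both coordinates are scaled by $w_k$. Part (a) applies.
- **The last term $(\hat y^{b_h})^q$.** Its vector belongs to the current leaf. Part (b) applies.

Thus the sum of (6) over $k$ telescopes. Writing $x^0,x^1$ now for the vectors of the root, we obtain

$$\mathbb E\,u_t\cdot F(a_t)\ \ge\ \mathbb E\,(4x^{b_1}\cdot a_t)^q-O(\Lambda\eta+\Lambda\tau)\ \ge\ \mathbb E\,(4x^{b_1}\cdot a_t)^q-1.\tag{7}$$

It remains to show that the root term is large. Let $\epsilon=2^{-h}\,\mathbb E\rho_T^{\Phi_B}$. We may assume $\epsilon\le\beta$, since otherwise the regret is already linear. From here on, expectations also average over a uniformly random $t\le2^h$.

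Let $e$ be the unit vector along $x^0+x^1$, and put $\zeta=x^0\cdot e=x^1\cdot e$. Then $\mathbb E\zeta^2=1/2$, and Chebyshev's inequality gives $P(\zeta<1/2)\le4/d$. Since $u_t$ is within $\beta$ of $\zeta e/2$,

$$u_t\cdot(e-a_t)\ \ge\ \tfrac{\zeta}{2}(1-e\cdot a_t)-2\beta\ \ge\ \tfrac{\zeta}{4}|e-a_t|^2-2\beta.$$

The constant map to $e$ belongs to $\Phi_B$, so $\mathbb E\,\zeta|e-a_t|^2\le12\beta$. It follows that $\mathbb E|e-a_t|\le\sqrt{24\beta}+8/d$. The function $s\mapsto s^q$ is $q$-Lipschitz on $[-1,1]$, and therefore

$$\mathbb E\,(x^{b_1}\cdot a_t)^q\ \ge\ \mathbb E\zeta^q-q\big(\sqrt{24\beta}+8/d\big)\ \ge\ 2^{-q/2-1}.$$

By (7), $\mathbb E\,u_t\cdot F(a_t)\ge3$. Substituting into (5) gives $\epsilon\ge\theta-O(\theta^2\Lambda^2)$. Choosing $\theta$ to be a small multiple of $\Lambda^{-2}$ yields $\epsilon=\Omega(\Lambda^{-2})$. This establishes our first result.

**Theorem 4** *For each integer $q\ge2$ there is a constant $\kappa$ with the following property. Suppose that $d,p,S$ and $T\ge2$ satisfy (1). Then, with probability at least $0.99$ over the feature map (2), every randomized learner with $S$ bits on the unit ball has*

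$$\mathbb E\rho_T^{\Phi_B}\ \ge\ \frac{T}{\kappa\,(\log_2T)^{2q+2}}.$$

*The losses are drawn in advance from a distribution that does not depend on the learner.*

Together with Proposition 1, this gives a sharp threshold. All memory budgets from a constant times $d\log T$ up to the bound in (1) give the same minimax regret, up to powers of $\log T$. A further polylogarithmic factor of memory reduces the regret to $O(\sqrt{pT})$.

Now take $T=2^{\lceil\log^2d\rceil}$. For large $d$, any polynomial rate is below the bound of Theorem 4 at this horizon. Also, every map in $\Phi_B$ is a polynomial of degree at most $q$, and we may take $p=d^q$. We obtain the following corollary.

**Corollary 5** *Fix $q\ge2$, and measure memory at horizon $2^{\lceil\log^2d\rceil}$, up to powers of $\log d$. For $d\log^{4q+5}d\le p\le d^q$, some continuous map with $p$ features on the ball makes $\tilde\Theta(dp)$ bits necessary and sufficient for a polynomial rate. For the set of all polynomial self-maps of the ball of degree at most $q$, the requirement is $\tilde\Theta(d^{q+1})$ bits.*

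## 4 Finite-element transformations

A **mesh** of a polytope is a triangulation whose vertices are the corners of the polytope. Its simplices meet face to face, so that the barycentric coordinate map $B$ is continuous. A transformation in $\Phi_{\mathrm{FE}}=\Phi_B$ sends each corner to an arbitrary point of the polytope and interpolates linearly on each simplex.

Fix a rational polytope $Q$. In this section, hidden constants depend only on $Q$. The **join** of $m$ copies of $Q$ is

$$A_m=\Big\{(\lambda_i,y_i)_{i=1}^m:\ \lambda_i\ge0,\ \textstyle\sum_i\lambda_i=1,\ y_i\in\lambda_iQ\Big\}.$$

Its dimension and its number of corners are both $\Theta(m)$. For example, if $Q$ is a square, then $A_m$ has $4m$ corners. It is the strategy set of a player who chooses one of $m$ options, observes a bit, and then chooses a bit.

If $Q$ is a simplex, so is $A_m$. Fixed points are then stationary distributions of Markov chains, which can be found in polynomial time. We will show that every other $Q$ gives a hard problem. So, assume that $Q$ is not a simplex.

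### 4.1 Meshes of a join

Fix any mesh of $A_m$. Each copy of $Q$ is a face of $A_m$, so it inherits a triangulation. Let $B_i$ be the barycentric coordinate map of copy $i$.

The corners in the support of $B(a)$ span a simplex of the mesh. Those in copy $i$ span a face of that simplex, which belongs to the inherited triangulation. Their weights add up to $\lambda_i$, and their weighted sum is $y_i$. Hence the part of $B(a)$ in copy $i$ is $\lambda_iB_i(y_i/\lambda_i)$.

A mesh of $A_m$ is therefore specified by a list of $m$ triangulations of $Q$, and we assume that it is given in this form. It has at least $2^m$ maximal simplices.

Next, we show that every triangulation of $Q$ contains an amplifier. Choose a maximal simplex and a corner $u$ outside it. Move along the segment from $u$ to the centroid of that simplex.

The segment starts in a simplex containing $u$, where the barycentric weight of $u$ decreases linearly. The weight reaches zero strictly before the centroid, because it vanishes near the centroid. It then stays zero. Indeed, a later point with positive weight would share a simplex with $u$, and the weight would be positive on the whole segment between them.

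So there are an affine map $\sigma:[0,1]\to Q$ and a rational $\gamma>1$ such that

$$\text{the weight of }\sigma(s)\text{ on corners other than }u\text{ is }\min(1,\gamma s).\tag{8}$$

Shortening the segment lowers $\gamma$. Since $Q$ has finitely many triangulations, we can use one value of $\gamma$ for all of them. Write $u_i$ and $\sigma_i$ for the choices made in copy $i$.

We can now connect the amplifiers. Let $W$ be a doubly stochastic $m\times m$ matrix, and let $f_{ij}:[0,1]\to[0,1]$ be affine functions. Give a corner of copy $i$ the label $b=0$ if it is $u_i$, and $b=1$ otherwise. Send this corner to the point of $A_m$ whose $j$th block is $W_{ij}\big(1,\sigma_j(f_{ij}(b))\big)$. This defines a map $\phi\in\Phi_{\mathrm{FE}}$.

For $a\in A_m$, let the **output** $o_i$ be the fraction of copy $i$'s barycentric weight that is not on $u_i$. Set $o_i=0$ if $\lambda_i=0$. By linearity, block $j$ of $\phi(a)$ is

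$$\sum_i\lambda_iW_{ij}\,\big(1,\ \sigma_j(f_{ij}(o_i))\big).\tag{9}$$

### 4.2 The reduction

We reduce from Pure-Circuit, which Deligkas, Fearnley, Hollender and Melissourgos [10] proved PPAD-complete. An instance has $V$ variables, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two kinds of constraint.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Write $[s]=\min(1,\max(0,s))$, and give each variable a real value in $[0,1]$. Require the output of a NOR gate with inputs $s,s'$ to be $[2-4s-4s']$. Require the outputs of a PURIFY gate with input $s$ to be $[4s-1]$ and $[4s-2]$.

Suppose that these equations hold to within $1/8$. Read values at most $1/8$ as 0, values at least $7/8$ as 1, and all others as $\bot$. This assignment satisfies every gate. So it suffices to solve, to within $1/8$, a system

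$$s_w=\Big[\sum_vg_{vw}(s_v)\Big],\qquad w=1,\dots,V,\tag{10}$$

in which each $g_{vw}$ is affine and bounded by 4 in absolute value on $[0,1]$.

Let $r$ be the least integer for which $\Gamma=\gamma^r\ge4V$. Give each variable $w$ a chain of copies $(w,1),\dots,(w,2r)$, so that $m=2rV$. Choose $W$ and the functions $f$ as follows.

- For $k<2r$, copy $(w,k)$ sends all of its mass to $(w,k+1)$. The function is $f(o)=1-o$ if $k=r$, and $f(o)=o$ otherwise.
- Copy $(v,2r)$ sends a $1/V$ fraction of its mass to each $(w,1)$. The function is $f(o)=1/\Gamma-Vg_{vw}(o)/\Gamma^2$, whose values lie in $[0,2/\Gamma]$.

The matrix $W$ is doubly stochastic, and $\phi$ can be written down in polynomial time.

Suppose that $\|\phi(a)-a\|_\infty\le\delta$, where $\delta$ is a small constant times $m^{-4}$. By (9), consecutive masses in a chain differ by at most $\delta$. The first masses of all chains are within $\delta$ of a common number. Hence $\lambda_j=1/m+O(m\delta)$ for every $j$.

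Using (9) again, $y_j/\lambda_j$ is within $O(m^2\delta)$ of $\sigma_j\big(\sum_iW_{ij}f_{ij}(o_i)\big)$. Barycentric coordinates on $Q$ are $O(1)$-Lipschitz, so (8) gives

$$o_j=\min\Big(1,\ \gamma\sum_iW_{ij}f_{ij}(o_i)\Big)+O(m^2\delta).$$

Put $s_v=o_{(v,2r)}$ and $G_w=\sum_vg_{vw}(s_v)$. Without the error terms, the first half of chain $w$ would output $\min(1,1-G_w/\Gamma)$. The whole chain would then output

$$\min\big(1,\ \Gamma\,(1-\min(1,1-G_w/\Gamma))\big)=[G_w].$$

Each step is $\gamma$-Lipschitz, so the accumulated error is $O(\Gamma^2m^2\delta)=O(m^4\delta)$. This is at most $1/8$ by our choice of $\delta$, and we have solved (10).

**Theorem 6** *Let $Q$ be a fixed rational polytope that is not a simplex. For some $c_Q>0$, and for every polynomial-time rule that chooses a mesh of each $A_m$, the following problem is PPAD-hard: given the images of the corners under $\phi\in\Phi_{\mathrm{FE}}$, find $a\in A_m$ with $\|\phi(a)-a\|_\infty\le c_Q/m^4$.*

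The obstacle affects every learner that plays in the manner of [1], whether or not it explicitly searches for fixed points.

**Corollary 7** *Let $Q$ be as in Theorem 6. Suppose that a learner chooses a mesh of $A_m$ deterministically in time $\mathrm{poly}(m)$. In each round it computes a point $\bar a_t\in A_m$ deterministically from past losses, in time $\mathrm{poly}(m,T)$. It then plays either $\bar a_t$ or a corner drawn from $B(\bar a_t)$. If its $\Phi_{\mathrm{FE}}$-regret has a polynomial rate, then PPAD = FP.*

PROOF: We use the argument of Hazan and Kale [11]. Given $\phi$, simulate the learner. Choose $l_t$ to be a signed coordinate vector with

$$l_t\cdot(\bar a_t-\phi(\bar a_t))=\|\bar a_t-\phi(\bar a_t)\|_\infty.$$

This defines a fixed loss sequence. Under either way of playing, $\mathbb Ea_t=\bar a_t$ and $\mathbb E\phi(a_t)=\phi(\bar a_t)$. So the expected regret is at least $\sum_t\|\bar a_t-\phi(\bar a_t)\|_\infty$. For a large enough $T=\mathrm{poly}(m)$, one of these terms is at most $c_Q/m^4$. □

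## 5 Equilibria and Regret

An agent's average Φ-regret equals the largest gain that a transformation in $\Phi$ offers it under the empirical distribution of play. So both results limit what an agent can guarantee in a repeated game.

For Theorem 4, let two players choose from the unit ball, and let the first receive $a_1\cdot a_2$. The second can play the sequence $u_t$ without observing the first. If the first player's memory satisfies (1), the empirical distribution violates that player's $\Phi_B$-equilibrium condition by $1/\mathrm{polylog}(T)$ in expectation. This remains true for horizons as long as $\exp(\Omega(d^{1/(4q+4)}))$.

The same conclusion holds for any polytope inside the unit ball that contains the concentric ball of radius $1-\delta$, where $\delta$ is a small multiple of $h^{-2q-2}$. To see this, multiply each transformation by $1-\delta$, which changes its gain by at most $\delta T$. Playing only corners therefore does not avoid the space bound.

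For Corollary 7, let the first player choose from $A_m$ and the second from the convex hull of the signed coordinate vectors. When only corners are played, finite-element regret is at most $n$ times internal regret on the $n$ corners. The corollary therefore also applies to the internal-regret guarantee that [1] uses to reach correlated equilibrium. Our result concerns the cost of that guarantee, and leaves the convergence statement itself untouched.

## 6 Discussion

We have shown that the memory used by the general algorithm of [1] is optimal, up to logarithmic factors, for typical polynomial features on the ball in the range (1). We have also shown that no choice of mesh makes its finite-element version efficient on all polytopes, unless PPAD = FP.

The closest memory bounds that we know of concern external regret with experts [9, 12], where space nearly linear in the length of a loss vector always suffices, and first-order convex optimization [13, 14], where the threshold is at most nearly quadratic in the dimension. The threshold in Corollary 5 can be an arbitrarily high power of the dimension, although each observation is a single vector.

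Several ingredients of Sec. 3 come from earlier work. Trees of time intervals underlie the swap-regret lower bounds of [4, 5], and [6] embeds such a tree using nearly orthogonal random vectors. Rotational fields are a known obstruction for gradient methods [15], and the sketch is a Johnson–Lindenstrauss map [16]. We add the reusable catalog, whose vectors appear only in sums, and the telescoping field (4). Reuse lets one transformation with $dp$ parameters remain profitable over exponentially many rounds.

The closest precedent for Sec. 4 is the work of Zhang, Anagnostides, Farina and Sandholm [17]. They use the reduction of [11] to prove PPAD-hardness for low-degree transformations, and avoid it by computing fixed points in expectation. Theorem 6 needs only linearly many corners, with the transformation listed explicitly on all of them, and it lets the learner choose the mesh. It does not apply to learners that mix corners from different simplices, as the corners-as-experts method does.

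Some questions remain. We have not matched the powers of $\log T$ in Proposition 1 and Theorem 4. The space bound covers the feature maps described above, and we do not characterize the memory needed for an arbitrary one. Finally, both lower bounds use an opponent of our choosing. They do not settle the cost of reaching equilibrium when all players cooperate in running the same algorithm.

## A Proof of Proposition 1

(a) We may assume that $B(A)$ spans $\mathbb R^p$. By the Kiefer–Wolfowitz theorem [18], after a linear change of features, $|B(a)|^2\le p$ on $A$ and some distribution $\nu$ on $A$ satisfies $\mathbb E_\nu BB^{\mathrm T}=I$. Every feasible matrix then has $\|C\|_F^2=\mathbb E_\nu|CB|^2\le1$.

The gradients $l_tB(a_t)^{\mathrm T}$ have Frobenius norm at most $\sqrt p$. Projected gradient descent on the feasible matrices therefore has regret $O(\sqrt{pT})$. When $a_t=C_tB(a_t)$, this is exactly the $\Phi_B$-regret. Rounding each iterate to a $T^{-2}$-net of the feasible matrices preserves the bound, and the net has $T^{O(dp)}$ elements.

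(b) Choose an integer $k=\Theta(\log T/\log\log T)$ such that $b=k^2$ satisfies $b^k\le T$. Pad the losses with zeros to a multiple of $b^k$ rounds. Divide time into consecutive *$j$-blocks* of length $b^j$, and let $V_j$ be the sum of $|\sum_tl_t|$ over these blocks.

Draw $j$ uniformly from $\{0,\dots,k-1\}$. Hold the action fixed on each $j$-block, update it by gradient descent on the block's average loss, and restart at each $(j+1)$-block. The total loss is at most $-V_{j+1}+O(T/\sqrt b)$.

Any transformation of these plays is constant on $j$-blocks, so its loss is at least $-V_j$. Averaging over $j$ telescopes and gives expected regret $O(T/k)$. The learner stores an action and a running sum, each to precision $T^{-3}$. □

## B Proof of Lemma 2

We use a standard fact. If $g$ is uniform on the unit sphere of $\mathbb R^k$ and $|a|\le1$, then $g\cdot a$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/k)$. In particular,

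$$\mathbb Ee^{\lambda g\cdot a}\le e^{\lambda^2/(2k)},\qquad \mathbb Ee^{k(g\cdot a)^2/4}\le\sqrt2.\tag{11}$$

Call a catalog vector *secret* if it can be owned by a node at the depth of $v$. Condition on the following:

- the random string $\omega$ and all catalog vectors that are not secret;
- all indices other than $i_r,i_{r0},i_{r1}$;
- the differences $i_{r0}-i_r$ and $i_{r1}-i_r$ in $\mathbb Z_N$, if the children of $r$ are internal.

The remaining randomness consists of the secret vectors and the uniform index $J=i_r$, which is independent of them.

Let $M$ be the learner's state at the start of $I_r$. No earlier loss depends on $i_r,i_{r0},i_{r1}$. So $M$ is a function of the secret vectors alone.

For $j\in\mathbb Z_N$, let $G_j$ be the collection of vectors that $r0$ and $r1$ would own if $J=j$. The two children have different types, so these collections occupy disjoint positions in the catalog. Let $g_j,g_j'\in G_j$ correspond to $g,g'$.

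For part (a), put $\xi_j=g_j-g'_j$, and let $Y_j$ consist of $g_j+g'_j$ and the other vectors of $G_j$. For part (b), put $\xi_j=g_j$, and let $Y_j$ consist of the other vectors of $G_j$.

In both cases, $(J,Y_J)$ determines every loss in $I_r$ before round $t$. Indeed, nodes at other depths own no secret vectors. In part (a), the two chosen vectors enter only through their sum. In part (b), the chosen vector does not enter these losses at all. Hence

$$a_t=f(M,J,Y_J)$$

for some function $f$ with values in $A$.

Given all the $Y_j$, the vectors $\xi_j$ are independent. Each is uniform on a centered sphere of radius at most 2, in a subspace of dimension at least $d-1$. In part (a), this subspace is $(g_j+g'_j)^\perp$. So, for each fixed state $\mu$ and each $\lambda>0$, (11) gives

$$\mathbb E\exp\Big(\lambda\sum_j|\xi_j\cdot f(\mu,j,Y_j)|\Big)\le2^N\exp\Big(\frac{2N\lambda^2}{d-1}\Big).$$

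The exponential with $M$ in place of $\mu$ is at most the sum of these exponentials over all states. Apply Jensen's inequality, and use the independence of $J$:

$$\lambda N\,\mathbb E|\xi_J\cdot a_t|\le(S+N)\ln2+\frac{2N\lambda^2}{d-1}.$$

Taking $\lambda=\sqrt{d(1+S/N)}$ and averaging over the conditioning proves both parts. □

## C Proof of Lemma 3

We use two more standard facts.

First, there is a net of $e^{O(d)}$ unit vectors on which every homogeneous polynomial of degree at most $q$ attains at least half of its maximum absolute value on $A$. This holds because polarization bounds the polynomial's Lipschitz constant by $O(1)$ times that maximum.

Second, suppose that each of $e^{O(d)}$ random variables $Y$ satisfies $\mathbb Ee^{\pm\lambda Y}\le e^{O(d)}$. A union bound on their tails gives

$$\mathbb E\max Y^2=O(d^2/\lambda^2).\tag{12}$$

By (4), each $F_i(a)$ is a sum of $O(1)$ terms of the form

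$$O(\Lambda)\,(g_1\cdot a)\cdots(g_q\cdot a)\,g_0,\tag{13}$$

with deterministic coefficients and with all vectors taken from kit $i$. Rotational invariance makes $\mathbb EF_i(a)$ parallel to $a$. Since $F_i(a)\perp a$, it follows that $\mathbb EF_i(a)=0$.

**Parts (a) and (b).** Fix unit vectors $a,b$ and a threshold $s\in\{1,\tau\}$. In both cases $s\ge d^{-1/4}$ and $s^2\ge n_0/d^q$. Let $R_i$ and $R_i'$ be the largest values of $|g\cdot a|$ and $|g\cdot b|$ over the vectors of kit $i$. Put

$$X_i=b\cdot F_i(a),\qquad Y_i=X_i\,\mathbf 1\{R_i'\le s\}.$$

By (13), $|X_i|=O(\Lambda R_i^qR_i')$. By (11), $P(R_i'>s)\le12e^{-\sqrt d/2}$. Since $\mathbb EX_i=0$, we have $|\mathbb EY_i|=O(\Lambda e^{-\sqrt d/2})$.

Take $\lambda$ to be a sufficiently small multiple of $d/(\Lambda s)$. Since $q\ge2$, this gives $\lambda|Y_i|\le dR_i^2/8$. Hölder's inequality and the moment bounds of Appendix B yield

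$$\mathbb Ee^{\pm\lambda Y_i}\le1+\lambda|\mathbb EY_i|+\lambda^2\,\mathbb E\big[X_i^2e^{dR_i^2/8}\big]\le1+O\big(d^{5/4}e^{-\sqrt d/2}\big)+O\big(d^{1-q}/s^2\big).$$

The kits are independent, and $n_0\le\min(1,s^2)\,d^q$. Therefore, for a sum over any fixed set of kits,

$$\mathbb E\exp\Big(\pm\lambda\sum_iY_i\Big)\le e^{O(d)}.\tag{14}$$

For part (a), take $s=1$, so that $Y_i=X_i$. Apply (12) with $a$ and $b$ ranging over the net.

For part (b), condition on kit $j$, take $b=g$ and $s=\tau$, and sum over $i\ne j$. The truncation does not depend on $a$, so $\sum_iY_i$ is still a homogeneous polynomial in $a$. By (12) and (14), the expected supremum of its absolute value is $O(\Lambda\tau)$. The terms removed by truncation contribute at most $O(\Lambda n_0e^{-\sqrt d/2})=O(\Lambda\tau)$.

**Part (c).** Write $F_i(a)=H_ia^{\otimes q}$ with symmetric rows. The matrices $H_i$ are independent and have mean zero. We first bound the operator norm of $H$, using

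$$HH^{\mathrm T}=\sum_iH_iH_i^{\mathrm T}+\sum_{i\ne j}H_iH_j^{\mathrm T}.$$

For a unit vector $b$, (13) gives $\sum_i|H_i^{\mathrm T}b|^2=O(\Lambda^2)\sum_g(g\cdot b)^2$, where $g$ ranges over the catalog. By (11),

$$\mathbb E\exp\Big(\frac d4\sum_g(g\cdot b)^2\Big)\le2^{3n_0}.$$

Summing over the net and applying Jensen's inequality shows that $\sum_iH_iH_i^{\mathrm T}$ has expected norm $O(\Lambda^2(1+n_0/d))$.

For $i\ne j$, the matrix $H_iH_j^{\mathrm T}$ is a sum of $O(1)$ rank-one matrices. Each coefficient is $O(\Lambda^2)$ times a product of $q$ inner products between the two kits. By Hölder's inequality, $\mathbb E\|H_iH_j^{\mathrm T}\|_F^2=O(\Lambda^4d^{-q})$.

The terms with $i<j$ are uncorrelated, since in any two distinct pairs some index occurs only once. The terms with $i>j$ are their transposes. So $\sum_{i\ne j}H_iH_j^{\mathrm T}$ has expected Frobenius norm $O(\Lambda^2n_0d^{-q/2})=O(\Lambda^2n_0/d)$. Altogether,

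$$\mathbb E\|H\|^2=O\big(\Lambda^2(1+n_0/d)\big).\tag{15}$$

Finally, condition on $H$. For unit vectors $a,b$,

$$b\cdot\big(\tilde F(a)-F(a)\big)=(\Pi H^{\mathrm T}b)\cdot(\Pi a^{\otimes q})-(H^{\mathrm T}b)\cdot a^{\otimes q}.$$

This is an average of $p'$ independent centered products of two Gaussians, whose standard deviations are at most $\|H\|$ and 1. Its moment generating function is at most $\exp(O(\lambda^2\|H\|^2/p'))$ whenever $|\lambda|\,\|H\|$ is at most a small multiple of $p'$.

Since $p'\ge d$, we may take $\lambda$ to be a small multiple of $\sqrt{dp'}/\|H\|$. Applying (12) on the net gives $\mathbb E[D\mid H]=O(\|H\|\sqrt{d/p'})$. Combining this with (15) and $p'\ge p/2$ proves part (c). □
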